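\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Os}{\mathbb O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\begin{center}
{\bf\large When do necessary and sufficient conditions\\ for Bayesian consistency exist?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The standard theorems on posterior consistency impose a condition on the prior alone and give exponential consistency at every density in the Kullback-Leibler support. The known necessary and sufficient conditions refer instead to one true density at a time. We determine when a condition of the first kind can be both necessary and sufficient. For a closed model of finite R\'enyi diameter of some order above one, the answer depends only on the set of densities at which weak convergence fails to imply Hellinger convergence. Such a condition exists for exponential consistency exactly when this set is $\sigma$-compact, and for ordinary consistency exactly when it is countable. Otherwise, and also for random histograms with uniform Dirichlet weights, the consistent priors form a complete coanalytic set. They then cannot be described by the existence of any sieves, coverings or tests chosen independently of the true density. For the same models we prove a converse to the entropy theorem of Ghosal, Ghosh and Ramamoorthi, and we show that a transfinite localization of their condition characterizes exponential consistency.
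\end{abstract}

\section{Introduction}

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\X$. A model is a set $\F$ of probability densities that is closed in the metric $d(f,g)=\frac12\int|f-g|\,d\mu$. This metric gives the same notions of consistency as the Hellinger metric. We write $K$ for the Kullback-Leibler divergence, $P_f\psi=\int\psi f\,d\mu$, and $f^{\otimes n}$ for the density of the product measure $P_f^n$. We fix a jointly measurable version of $f(x)$. Given independent observations $X_1,X_2,\dots$ with density $f_0$ and a prior $\Pi$ on $\F$, the posterior is
$$\Pi(A\,|\,X_1,\dots,X_n)=\frac{\int_AR_n(f)\,\Pi(df)}{\int_\F R_n(f)\,\Pi(df)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$
It is consistent at $f_0$ if, for each $\varepsilon>0$, the posterior mass of $\{f:d(f,f_0)\ge\varepsilon\}$ tends to zero. It is exponentially consistent if this still holds after multiplication by $e^{n\beta}$ for some $\beta=\beta(f_0,\varepsilon)>0$. Convergence may be almost sure or in probability. The Kullback-Leibler support of $\Pi$ consists of those $f_0$ with $\Pi(f:K(f_0,f)<\varepsilon)>0$ for all $\varepsilon>0$.

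Schwartz \cite{sch} proved weak consistency throughout the Kullback-Leibler support, and an example of Barron \cite{bar,bsw} shows that consistency in $d$ can fail there. Additional conditions were given by Barron, Schervish and Wasserman \cite{bsw}, Ghosal, Ghosh and Ramamoorthi \cite{ggr}, Walker \cite{wal} and Xing and Ranneby \cite{xr1}. Each can be stated without mentioning $f_0$, so that one verification covers the whole Kullback-Leibler support, and each yields exponential consistency. Choi and Ramamoorthi \cite{cr} showed that the conditions of \cite{bsw} and \cite{wal} imply that of \cite{ggr}, and that consistency need not be exponential. Necessary and sufficient conditions for exponential consistency are due to Barron \cite{bar} and to Xing and Ranneby \cite{xr2}, and a necessary condition for inconsistency is due to Bariletto and Walker \cite{bw}. These three results concern the sample under a fixed true density. Since that density is unknown, one would like a necessary and sufficient condition on the prior alone.

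In this paper we decide when there is one. We allow any condition asserting that some auxiliary object has a Borel property, which includes all the sufficient conditions above. Theorem~\ref{main} answers the question for every model satisfying a moment bound on likelihood ratios. The answer is negative for bounded density estimation, and for ordinary consistency it is negative even in a smooth two-parameter family. Theorem~\ref{hist} gives the negative answer within the family of random histogram priors, where the moment bound is not assumed. On the positive side, Theorem~\ref{sieve} shows that the entropy condition of \cite{ggr} is exactly the uniform version of the fractional moment condition of \cite{xr2}. Theorem~\ref{levels} makes it the lowest member of a hierarchy of conditions, indexed by the countable ordinals, whose union is necessary and sufficient for exponential consistency.

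The use of non-Borel sets to close a characterization problem goes back to the work of Kaufman and Solovay on sets of uniqueness; see \cite{kl}. In learning theory, ordinal ranks occur in \cite{bou}, and a different kind of impossibility of characterization is proved in \cite{lb}. We know of no earlier result of this type for posterior distributions.

\section{Criteria for Consistency of Posterior Distributions}

We first state the main theorem, and then prove the two positive results on which part of it rests.

The priors on $\F$ form a Polish space under weak convergence. We consider three sets of priors, $\cE\subset\cC\subset\cC_p$. A prior belongs to $\cE$ if its posterior is almost surely exponentially consistent at every point of its Kullback-Leibler support. The sets $\cC$ and $\cC_p$ are defined in the same way with almost sure consistency and with consistency in probability.

\begin{defn}
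A criterion is a condition on $\Pi$ of the form ``there exists $z$ with $(\Pi,z)\in B$'', where $z$ ranges over a Polish space and $B$ is a Borel set. Equivalently, it is membership in an analytic set of priors.
\end{defn}

The variable $z$ can code countably many constants, densities, brackets, open or closed sets, and tests. Countable conjunctions and disjunctions of criteria are criteria. Thus the conditions of \cite{bsw,ggr,wal,xr1}, in the forms that do not mention $f_0$, are criteria.

\begin{defn}
The model $\F$ is regular if there are $0<\kappa\le1$ and $L<\infty$ such that
\begin{equation}\label{reg}
\int f^{1+\kappa}g^{-\kappa}\,d\mu\le L\qquad\text{for all }f,g\in\F.
\end{equation}
Its oscillation set $\Os$ consists of those $g\in\F$ for which there are $f_k\in\F$ with $P_{f_k}\to P_g$ weakly and $d(f_k,g)\not\to0$.
\end{defn}

Outside $\Os$ the model is sequentially identifiable in the terminology of Bariletto, Flores and Walker \cite{bfw}, who observed that Schwartz's theorem gives consistency at such points.

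\begin{thm}\label{main}
Let $\F$ be regular. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\Os$ is a countable union of $d$-compact sets.
\item[\rm(ii)] $\cE$ is a Borel set.
\item[\rm(iii)] Some criterion is necessary and sufficient for $\Pi\in\cE$.
\item[\rm(iv)] Some criterion is necessary for $\Pi\in\cE$ and sufficient for $\Pi\in\cC_p$.
\end{itemize}
If they fail, $\cE$ is complete coanalytic. The following are also equivalent.
\begin{itemize}
\item[\rm(v)] $\Os$ is countable.
\item[\rm(vi)] $\cC$ is a Borel set.
\item[\rm(vii)] Some criterion is necessary and sufficient for $\Pi\in\cC$.
\end{itemize}
If they fail, $\cC$ is complete coanalytic. The same holds with $\cC_p$ in place of $\cC$.
\end{thm}

All three possible cases occur for densities on $[0,1]$.

(a) For the family proportional to $e^{\sin\theta x}$, $\theta\ge0$, the set $\Os$ consists of the uniform density. Both kinds of consistency have an exact criterion.

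(b) For the family proportional to $e^{ax+\sin\theta x}$, $|a|\le1$, $\theta\ge0$, the set $\Os$ is the arc $\theta=0$, which is reached weakly as $\theta\to\infty$. Exponential consistency has an exact criterion and ordinary consistency has none.

(c) For the model of all densities with values in $[1/2,2]$, adding $\frac14\sin2\pi kx$ shows that $\Os$ contains all densities with values in $[3/4,3/2]$. Compact subsets of this closed set are nowhere dense in it, so by Baire's theorem $\Os$ is not $\sigma$-compact. Neither kind of consistency has an exact criterion.

\medskip
We need some standard facts about trees; see \cite[Sections 27.A, 31.A and 32.B]{kec}. A tree is a set of finite sequences of positive integers that is closed under taking initial segments. The children of a sequence $s$ are its extensions $si$ by one term. A tree is well-founded if it has no infinite branch. In the compact space of all trees, the well-founded trees form a complete coanalytic set, which in particular is not analytic. A coanalytic set is complete as soon as the set of well-founded trees is a continuous preimage of it. For a well-founded tree $T$, put $\rho(s)=0$ if $s\notin T$ and $\rho(s)=\sup_i(\rho(si)+1)$ if $s\in T$. The countable ordinal $\rho(\emptyset)$ is the rank of $T$. By the boundedness theorem, the ranks in an analytic set of well-founded trees have a countable upper bound.

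For a regular model let $\G$ be the closed convex hull of $\F$ in $L^1(\mu)$. It contains the mean of every prior on $\F$. By joint convexity and Fatou's lemma, (\ref{reg}) holds on $\G$, so the members of $\G$ are mutually absolutely continuous. Since $\log^2u\le2u^\kappa/\kappa^2$ for $u\ge1$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{kl}
K(f,g)\le\int(f-g)\log\frac fg\,d\mu\le\Lambda\sqrt{d(f,g)}\qquad(f,g\in\G),
\end{equation}
where $\Lambda=\sqrt{8L}/\kappa$. In particular the Kullback-Leibler support of a prior is its topological support. In any model we write
$$m_n^\nu=\int f^{\otimes n}\,\nu(df),\qquad I_n(f_0,\varepsilon)=\int_{\{d(f,f_0)\ge\varepsilon\}}R_n(f)\,\Pi(df).$$

The next definition gives an entropy condition relative to a set $U$ of candidates for the true density.

\begin{defn}
Let $U$ be a nonempty set of densities and let $\varepsilon,\delta>0$. A cell is either a ball $\{f\in\F:d(f,h)<\varepsilon\}$, where $h$ is a density, or a half-space
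$$\Big\{f\in\F:\ P_f\psi>\sup_{g\in U}P_g\psi+\delta\Big\},$$
where $\psi:\X\to[0,1]$ is measurable. Let $\tau_N(\Pi;U,\varepsilon,\delta)$ be the infimum of the prior mass left uncovered by $N$ cells. The prior satisfies $S(U,\varepsilon)$ if there are $a,\delta>0$ with $\tau_N(\Pi;U,\varepsilon,\delta)<N^{-a}$ for all large $N$.
\end{defn}

The condition passes from $U$ to its nonempty subsets. On halving $\delta$, it also passes to the $\delta/2$-neighborhood of $U$.

\begin{thm}\label{sieve}
Let $\F$ be regular and let $U\subset\G$ be nonempty and convex. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For each $\varepsilon>0$ there is $\beta>0$ such that, for all large $n$,
$$\inf_{f_0\in U}P_{f_0}^n\{I_n(f_0,\varepsilon)\le e^{-n\beta}\}\ge1/2.$$
\item[\rm(ii)] For each $\varepsilon>0$ there is $\beta>0$ such that, for all large $n$,
$$\sup_{f_0\in U}E_{f_0}\,I_n(f_0,\varepsilon)^{1/2}\le e^{-n\beta}.$$
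\item[\rm(iii)] $S(U,\varepsilon)$ holds for each $\varepsilon>0$.
\end{itemize}
The implications {\rm(iii)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(i)} hold for every model and every nonempty $U$.
\end{thm}

\begin{proof}
Write $A=\{f:d(f,f_0)\ge\varepsilon\}$ and $I_n=I_n(f_0,\varepsilon)$. Markov's inequality gives (ii)$\Rightarrow$(i).

The implication (iii)$\Rightarrow$(ii) is the usual testing argument \cite{sch,ggr}. Take $a$ and $\delta\le\varepsilon/2$ from $S(U,\varepsilon/4)$, and choose $N=\lfloor e^{n\delta^2/4}\rfloor$ cells leaving mass less than $N^{-a}$. Let $f_0\in U$. Each of these cells that meets $A$ has a function $0\le\psi\le1$ with $P_f\psi\ge P_{f_0}\psi+\delta$ throughout the cell. For a ball with center $h$, the indicator of $\{h>f_0\}$ will do. Let $D_n$ be the event that one of these functions has sample mean above $P_{f_0}\psi+\delta/2$. By the Cauchy-Schwarz and Hoeffding inequalities,
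\begin{align*}
E_{f_0}I_n^{1/2}&\le P_{f_0}^n(D_n)^{1/2}+\Big(\int_AP_f^n(D_n^c)\,\Pi(df)\Big)^{1/2}\\
&\le e^{-n\delta^2/8}+\big(e^{-n\delta^2/2}+N^{-a}\big)^{1/2}.
\end{align*}

We prove (i)$\Rightarrow$(iii) in three steps, with $\varepsilon$ fixed.

\medskip
{\it Step 1. There are $b>0$ and $n_0\ge1$ such that, for all $f_0\in U$ and $n\ge n_0$, some $D_n\subset\X^n$ satisfies}
\begin{equation}\label{tests}
P_{f_0}^n(D_n)\le e^{-nb},\qquad\int_AP_f^n(D_n^c)\,\Pi(df)\le e^{-nb}.
\end{equation}

We may assume $\Pi(A)>0$. Put $Y=\log I_n$, and let $Y_i$ be the same quantity computed without $X_i$. Then $Y=Y_i+\zeta_i$ with $\zeta_i=\log\{h_i(X_i)/f_0(X_i)\}$, where $h_i\in\G$ is the posterior mean under the prior $\Pi(\cdot\,|A)$ given the other observations. By (\ref{reg}) and Jensen's inequality,
$$E_{f_0}\big(e^{\kappa|\zeta_i|}\,\big|\,X_j,\ j\ne i\big)\le L+1.$$
Removing the observations one at a time shows that $Y$ is integrable. Let $E_i$ denote expectation given $X_1,\dots,X_i$. The martingale differences of $Y$ are $\Delta_i=E_i\zeta_i-E_{i-1}\zeta_i$, so $E_{i-1}e^{\kappa|\Delta_i|}\le(L+1)^2$ by Jensen's inequality. For $|t|\le\kappa$ we have $e^{tx}\le1+tx+(t/\kappa)^2e^{\kappa|x|}$, and hence
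$$E_{f_0}e^{t(Y-E_{f_0}Y)}\le\exp\{nt^2(L+1)^2/\kappa^2\}.$$
Thus $P_{f_0}^n\{|Y-E_{f_0}Y|>n\beta/4\}\le2e^{-nc}$ for some $c=c(\beta,\kappa,L)>0$. Together with (i), this gives $E_{f_0}Y\le-3n\beta/4$ for large $n$, uniformly on $U$. For $D_n=\{I_n>e^{-n\beta/2}\}$, the first quantity in (\ref{tests}) is therefore at most $2e^{-nc}$. The second equals $E_{f_0}(I_n1_{D_n^c})\le e^{-n\beta/2}$.

\medskip
{\it Step 2. There are $\delta,q>0$ and $0<c_0<1$ such that every Borel set $V\subset\F$ has a cell $B$ with $\Pi(V\cap B)\ge c_0\Pi(V)^{1+q}$.}

If no cell is heavy, we shall condition the prior on an artificial sample and obtain a mixture that imitates a member of $U$, contrary to (\ref{tests}). The sample size is found by pigeonholing increments of information, a device familiar from \cite{rt,tao}.

Choose $0<\delta\le1/4$, positive integers $M$ and $J$, and $q$ so that
$$\Lambda\sqrt{6\delta}\le\frac b8,\qquad\frac{3\Lambda+2}{bM}\le\frac18,\qquad\frac\Lambda J\le2\delta^2,\qquad q=\frac{(3\Lambda+1)(M+1)^J}\delta.$$
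Let $\Pi(V)>0$, $\nu=\Pi(\cdot\,|V)$ and $k_0=n_0+\lceil-\log\Pi(V)\rceil$. It suffices to find a cell with $\nu(B)>e^{-qk_0}$, for then $c_0=e^{-q(n_0+1)}$ works. Suppose there is none.

Draw $f$ from $\nu$ and then $X_1,X_2,\dots$ from $f$. Let $\nu_l$ be the posterior after $l$ observations and $\hat f_l$ its mean. Put $u_l=EK(f,\hat f_l)\in[0,\Lambda]$. For $l\ge k$ we have
$$u_k-u_l=EK(\hat f_l,\hat f_k),\qquad EK(\nu_k,\nu)=\sum_{i<k}u_i\le k\Lambda.$$
The first identity follows by conditioning on $X_1,\dots,X_l$, and the second is the chain rule for mutual information. In particular $u_l$ is nonincreasing. So one of the numbers $k=(M+1)^jk_0$, $0\le j<J$, satisfies $u_k-u_{k+n}\le\Lambda/J$ with $n=Mk$. Pinsker's inequality gives $E\,d(\hat f_l,\hat f_k)\le\delta$ for $k\le l\le k+n$. By Markov's inequality we can fix a value of $(X_1,\dots,X_k)$ for which $\lambda=\nu_k$ and $h=\hat f_k$ satisfy
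\begin{equation}\label{good}
K(\lambda,\nu)\le3k\Lambda,\qquad\frac1n\sum_{l=k}^{k+n-1}E'\,d(\hat f_l,h)\le3\delta.
\end{equation}
Here $E'$ is expectation given that value.

We use the elementary inequality
\begin{equation}\label{ent}
Q(B)\log\frac1{P(B)}\le K(Q,P)+1,
\end{equation}
valid for any probability measures $P,Q$. It shows that every cell satisfies
$$\lambda(B)\le\frac{3k\Lambda+1}{qk_0}\le\delta.$$
Applied to half-spaces, this gives $P_h\psi\le\sup_{g\in U}P_g\psi+2\delta$ for all $0\le\psi\le1$. Since $U$ is convex, the Hahn-Banach theorem yields $\inf_{g\in U}d(h,g)\le2\delta$. Choose $f_0\in U$ with $d(h,f_0)\le3\delta$. By the chain rule, (\ref{kl}), (\ref{good}) and concavity of the square root,
$$K(m_n^\lambda,f_0^{\otimes n})=\sum_{l=k}^{k+n-1}E'K(\hat f_l,f_0)\le n\Lambda\sqrt{6\delta}\le nb/8.$$

Let $Q$ be the joint law of $f\sim\lambda$ and a sample $X$ of size $n$ from $f$. Its divergence from the corresponding law with $f\sim\Pi$ is
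$$K(\lambda,\Pi)=K(\lambda,\nu)-\log\Pi(V)\le(3\Lambda+1)k.$$
Take $D_n$ from (\ref{tests}) for this $f_0$. The complement of $A$ is a cell, so $Q(f\notin A)\le1/4$. Two applications of (\ref{ent}) give
$$Q(X\in D_n)\le\frac{nb/8+1}{nb}\le\frac14,\qquad Q(f\in A,\ X\notin D_n)\le\frac{(3\Lambda+1)k+1}{nb}\le\frac18.$$
These three events cover the whole space, a contradiction.

\medskip
{\it Step 3. Construction of the covering.} Apply Step 2 repeatedly to the part of $\F$ not yet covered. The mass $r_N$ left after $N$ cells satisfies $r_{N+1}\le r_N(1-c_0r_N^q)$. While it is positive, $r_{N+1}^{-q}\ge r_N^{-q}+c_0q$. Hence $r_N\le(c_0qN)^{-1/q}$, which proves $S(U,\varepsilon)$.
\end{proof}

The condition of \cite{ggr} requires, for each $\varepsilon>0$, sets $\mathcal G_n$ whose complements have exponentially small prior mass and which are covered by $e^{n\beta}$ balls of $L^1$-radius $\delta$, where $\delta<\varepsilon/4$ and $\beta<\varepsilon^2/8$. We obtain the following converse to that theorem.

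\begin{cor}\label{converse}
In a regular model, the condition of Ghosal, Ghosh and Ramamoorthi holds if and only if, for each $\varepsilon>0$, $E_{f_0}I_n(f_0,\varepsilon)^{1/2}$ decays exponentially, uniformly over $f_0\in\G$.
\end{cor}

\begin{proof}
If $U\supset\F$, all half-space cells are empty. The substitution $N=\lfloor e^{n\beta}\rfloor$ then shows that the condition of \cite{ggr} is equivalent to $S(U,\varepsilon)$ for all $\varepsilon$. Apply Theorem~\ref{sieve} with $U=\G$.
\end{proof}

Regularity cannot simply be omitted. For a prior on mutually singular densities $f_2,f_3,\dots$, the Cauchy-Schwarz inequality gives $E_{f_0}I_n^{1/2}\le(1-\varepsilon)^{(n-1)/2}$ on their closed convex hull. Yet weights proportional to $1/(j\log^2j)$ violate the entropy condition.

The other extreme, $U=\{f_0\}$, gives the local statement that we need below. Its sufficiency part is close to \cite{wal} and \cite[Theorem 3.8]{cr}.

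\begin{cor}\label{point}
Let $f_0$ be in the Kullback-Leibler support of $\Pi$. In any model, if $S(\{f_0\},\varepsilon)$ holds for all $\varepsilon$, the posterior is almost surely exponentially consistent at $f_0$. In a regular model, exponential consistency in probability at $f_0$ implies $S(\{f_0\},\varepsilon)$ for all $\varepsilon$.
\end{cor}

\begin{proof}
For the first assertion we argue as in \cite[Corollary 2]{xr2}. Statement (ii) of Theorem~\ref{sieve} and the Borel-Cantelli lemma give $I_n\le e^{-n\beta}$ eventually, almost surely. The denominator of the posterior eventually exceeds $e^{-n\beta/2}$ by \cite[Lemma 4]{bsw}. For the second assertion, the denominator has mean at most one, so exponential consistency in probability implies (i) of Theorem~\ref{sieve}.
\end{proof}

We now localize the entropy condition repeatedly.

\begin{defn}
Fix $\Pi$ and $\varepsilon>0$. A set $U\subset\F$ has level $0$ if it misses the support of $\Pi$ or $S(U,\varepsilon)$ holds. For a countable ordinal $\xi>0$, it has level $\xi$ if there is $r>0$ such that every subset of $U$ of diameter at most $r$ has some level below $\xi$. Let $\cS_\xi$ be the set of priors for which $\F$ has level $\xi$ for every $\varepsilon$.
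\end{defn}

A subset of a set of level $\xi$ has level $\xi$, so a set of level $\xi$ has all higher levels too. In any model, $\cS_0$ is the class of priors satisfying the condition of \cite{ggr}. It is enough to consider $\varepsilon=1,1/2,1/3,\dots$

\begin{thm}\label{levels}
Let $\F$ be regular. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\Pi\in\cE$.
\item[\rm(ii)] The posterior is exponentially consistent in probability at every point of the Kullback-Leibler support.
\item[\rm(iii)] For each $\varepsilon>0$, every point of $\F$ has a neighborhood of level $0$.
\item[\rm(iv)] $\Pi\in\cS_\xi$ for some countable ordinal $\xi$.
\end{itemize}
Moreover, each $\cS_\xi$ is Borel, and every criterion sufficient for $\Pi\in\cE$ implies $\Pi\in\cS_\xi$ for one fixed countable $\xi$.
\end{thm}

\begin{proof}
Clearly (i)$\Rightarrow$(ii). Corollary~\ref{point} gives (ii)$\Rightarrow$(iii), because $S(\{f_0\},\varepsilon)$ passes to a neighborhood of $f_0$ and the support is closed. Under (iv) every singleton has a level, and its least level must be $0$. Hence (iv)$\Rightarrow$(i) by Corollary~\ref{point}.

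Let $(h_i)$ be dense in $\F$ and put $W_{k,i}=\{f\in\F:d(f,h_i)<2^{-k}\}$. Every set of diameter at most $2^{-k-1}$ lies in some $W_{k,i}$. So, for $\xi>0$,
\begin{equation}\label{rec}
U\text{ has level }\xi\iff\text{for some }k,\text{ every }U\cap W_{k,i}\text{ has a level below }\xi.
\end{equation}
For $s=(s_1,\dots,s_k)$ put $W_s=W_{1,s_1}\cap\dots\cap W_{k,s_k}$, with $W_\emptyset=\F$. Let $T_\varepsilon(\Pi)$ be the tree of those $s$ for which $W_s$ does not have level $0$. Along an infinite branch, the sets $W_s$ would be nonempty and would shrink to a point of the complete space $\F$. This is impossible under (iii). Thus (iii) makes the tree well-founded, and induction using (\ref{rec}) shows that $W_s$ has level $\rho(s)$. Taking the supremum of the ranks over $\varepsilon=1,1/2,\dots$ gives (iv).

Cells are open, so $\{\Pi:\tau_N(\Pi;U,\varepsilon,\delta)<N^{-a}\}$ is open by the portmanteau theorem. An open set $U$ misses the support exactly when $\Pi(U)=0$. Taking $a$ and $\delta$ rational, we see that the priors for which a given open set has level $0$ form a Borel set. By (\ref{rec}) and induction the same holds for each countable level. Hence $\cS_\xi$ is Borel, and so is the map $\Pi\mapsto T_\varepsilon(\Pi)$. This map sends an analytic subset of $\cE$ to an analytic set of well-founded trees. The boundedness theorem proves the last assertion.
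\end{proof}

The negative results come from the next lemma, which holds in any model. As in Barron's example \cite{bsw}, we use priors that imitate a density $g$ for $n$ observations while living away from $g$. We call them decoys, and we place one at each node of a tree.

\begin{lem}\label{tree}
Let $\Pi_0\in\cS_0$, let $G\subset\F$ be open and let $\emptyset\ne Z\subset G$. Assume that $\Pi_0$ has no atom in $Z$ and that $\overline Z$ lies in its Kullback-Leibler support. Assume that for $g\in Z$ and $n,j\ge1$ there are priors $\nu_{g,n,j}\in\cS_0$, with no atom in $Z$, that have the following properties.
\begin{itemize}
\item[\rm(a)] $d(m_n^{\nu_{g,n,j}},g^{\otimes n})\le1/j$ and $\nu_{g,n,j}(G)\le j^{-2}$.
\item[\rm(b)] For all $f_0\in\F$ and $\varepsilon,\delta>0$ there are $a>0$ and $j_0$ such that
$$\tau_N(\nu_{g,n,j};\{f_0\},\varepsilon,\delta)\le N^{-a}$$
for all $N$ and $n$, whenever $j\ge j_0$ and $d(g,f_0)\ge4\delta$.
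\end{itemize}
Assume also one of the following.
\begin{itemize}
\item[\rm(I)] No nonempty relatively open subset of $Z$ is totally bounded.
\item[\rm(II)] Every open set that meets $Z$ contains an atom of $\Pi_0$ lying in $\overline Z$.
\end{itemize}
Then there is a continuous map $T\mapsto\Pi_T$ from trees to mixtures of $\Pi_0$ and decoys such that, if $T$ is well-founded, $\Pi_T\in\cE$ in case {\rm(I)} and $\Pi_T\in\cC$ in case {\rm(II)}. If $T$ is not well-founded, then $\Pi_T\notin\cC_p$, and consistency fails at a point of $\overline Z$.
\end{lem}

\begin{proof}
If a finite measure $\Gamma$ on $\F$ has no atom at $g$, the limit of the empirical distribution shows that $\int P_f^\infty\,\Gamma(df)$ is singular to $P_g^\infty$. Therefore
\begin{equation}\label{sing}
m_n^\Gamma/g^{\otimes n}\longrightarrow0\qquad P_g^\infty\text{-almost surely}.
\end{equation}

{\it Construction.} Number the finite sequences bijectively by $j(s)=1,2,\dots$, with parents before children, and treat them in this order. When $s$ is reached, it has been assigned a point $g_s\in Z$ and an open neighborhood $V'_s$ of $g_s$. We start with any $g_\emptyset\in Z$ and $V'_\emptyset=G$.

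Put $j=j(s)$ and $\Gamma_s=\Pi_0+\sum_{j(t)<j}2^{-j(t)}\nu_t$. By (\ref{sing}) we can choose $n_s\ge j$ with
\begin{equation}\label{ns}
P_{g_s}^{n_s}\big\{m_{n_s}^{\Gamma_s}>2^{-j}j^{-1}g_s^{\otimes n_s}\big\}\le1/j.
\end{equation}
Let $\nu_s=\nu_{g_s,n_s,j}$. Let $V_s$ be an open ball about $g_s$, of radius at most $1/(jn_s)$, whose closure lies in $V'_s$. Now choose points $g_{si}\in Z\cap V_s$ and open neighborhoods $V'_{si}\subset V_s$ for the children. In case (I), choose them so that the distances between the sets $V'_{s1},V'_{s2},\dots$ are bounded away from zero. In case (II), choose them so that $V'_{si}$ shrinks, as $i\to\infty$, to an atom $q_s\in V_s\cap\overline Z$ of $\Pi_0$.

Note that $g_t\in V_s$ whenever $t$ extends $s$. For a tree $T$, let $\Pi_T$ be the normalization of
$$\Gamma_T=\Pi_0+\sum_{s\in T}2^{-j(s)}\nu_s.$$
The mixing weights depend continuously on $T$ in $\ell^1$, so $T\mapsto\Pi_T$ is continuous.

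\medskip
{\it Trees with an infinite branch.} Along the branch, the points $g_s$ converge to some $f_0\in\overline Z$ that belongs to all the corresponding balls $V_s$. Thus $G$ is a neighborhood of $f_0$, and $f_0$ is in the Kullback-Leibler support of $\Pi_T$.

Let $s$ be on the branch, and put $j=j(s)$ and $n=n_s$. The terms of $\Gamma_T$ with $j(t)\ge j$ give $G$ total mass at most $2^{1-j}j^{-2}$. By Markov's inequality and (\ref{ns}),
$$\int_Gf^{\otimes n}\,\Gamma_T(df)\le2^{1-j}j^{-1}g_s^{\otimes n}$$
outside a set of $P_{g_s}^n$-probability $3/j$. By (a),
$$m_n^{\Gamma_T}\ge2^{-j}m_n^{\nu_s}\ge2^{-j-1}g_s^{\otimes n}$$
outside a set of $P_{g_s}^n$-probability $2/j$. Also $d(f_0^{\otimes n},g_s^{\otimes n})\le n\,d(f_0,g_s)\le1/j$. Hence
$$P_{f_0}^n\big\{\Pi_T(G\,|\,X_1,\dots,X_n)\le4/j\big\}\ge1-6/j.$$
Both $j$ and $n$ tend to infinity along the branch, so the posterior is not consistent in probability at $f_0$.

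\medskip
{\it Well-founded trees.} Let $f_0$ be in the Kullback-Leibler support of $\Pi_T$. Suppose first that $g_{s_k}\to f_0$ for distinct nodes $s_k\in T$. Their initial segments form an infinite well-founded tree. By K\"onig's lemma, some $s$ has infinitely many children in that tree. So a subsequence of $(g_{s_k})$ runs through sets $V'_{si}$ with distinct $i$. This is impossible in case (I). In case (II) it forces $f_0=q_s$. Then $f_0$ is an atom of $\Pi_T$, and (\ref{sing}), applied to the rest of $\Pi_T$, gives almost sure consistency at $f_0$.

Otherwise there is $\delta>0$ with $d(g_s,f_0)\ge4\delta$ for all but finitely many $s\in T$. Fix $\varepsilon>0$. Property (b) applies to all but finitely many components of $\Gamma_T$, and the remaining ones belong to $\cS_0$. So there are $a>0$ and $N_0$ such that every component has $\tau_N\le N^{-a}$ for $N\ge N_0$. Use $N$ cells for $\Pi_0$ and $N$ cells for each $\nu_s$ with $s\in T$ and $j(s)<N$. This gives
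$$\tau_{N^2}(\Pi_T;\{f_0\},\varepsilon,\delta)\le2N^{-a}+2^{1-N}.$$
Thus $S(\{f_0\},\varepsilon)$ holds, and Corollary~\ref{point} gives almost sure exponential consistency at $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Integration against a probability kernel preserves Borel measurability. Therefore, in any model, membership of $f_0$ in the Kullback-Leibler support and each form of consistency at $f_0$ are Borel properties of the pair $(\Pi,f_0)$. It follows that $\cE$, $\cC$ and $\cC_p$ are coanalytic.

Let $f_0\notin\Os$. The weak topology is metrizable, so each ball about $f_0$ contains a set
$$\{f\in\F:|P_f\psi_i-P_{f_0}\psi_i|\le\delta,\ i\le k\}$$
with $0\le\psi_i\le1$. Hence $2k+1$ cells cover $\F$, and every prior satisfies $S(\{f_0\},\varepsilon)$. By Corollary~\ref{point}, only the points of $\Os$ need attention.

If $\Os$ is countable, then $\cC$ and $\cC_p$ are countable intersections of Borel sets. If $\Os=\bigcup_lC_l$ with $C_l$ compact, then by Theorem~\ref{levels} a prior is in $\cE$ exactly when, for all $l$ and $\varepsilon=1,1/2,\dots$, the set $C_l$ is covered by finitely many balls $W_{k,i}$ of level $0$. This is a Borel condition. We have proved (i)$\Rightarrow$(ii) and (v)$\Rightarrow$(vi). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) and (vi)$\Rightarrow$(vii) are immediate.

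We prove the two converses together. When (i) is assumed to fail, call a set small if it is contained in a $\sigma$-compact set. When (v) is assumed to fail, call it small if it is countable. Let $\Os_\gamma$ consist of the weak limits $g\in\F$ of sequences $f_k\in\F$ with $\liminf d(f_k,g)\ge\gamma$. A diagonal argument shows that $\Os_\gamma$ is $d$-closed. Since $\Os=\bigcup_l\Os_{1/l}$, some $\Os_\gamma$ is not small. Remove from it all its small relatively open subsets. Their union is small by the Lindel\"of property. What remains is a nonempty closed set $Z_0$ with no nonempty small relatively open subset.

Choose a sequence $(h_i)$ that is dense in $\F$ and contains a dense subset of $Z_0$. Let $G$ be an open ball of radius $\gamma/4$ about a point of $Z_0$, and put
$$\Pi_0=\sum_i2^{-i}\delta_{h_i},\qquad Z=(G\cap Z_0)\setminus\{h_1,h_2,\dots\}.$$
Then $\Pi_0\in\cS_0$ has full Kullback-Leibler support and no atom in $Z$. Countable sets are small, so $Z$ is dense in $G\cap Z_0$, and (II) of Lemma~\ref{tree} holds. With the first meaning of small, the union of a totally bounded set and a countable set is small, so (I) holds.

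It remains to find the decoys. Let $g\in Z$, and take $f_k\to g$ weakly with $d(f_k,g)>\gamma/2$, so that $f_k\notin G$. For each $n$ we have $P_{f_k}^n\to P_g^n$ weakly, and by (\ref{reg}) the ratios $f_k^{\otimes n}/g^{\otimes n}$ are bounded in $L^{1+\kappa}(P_g^n)$. Bounded continuous functions are dense in the dual space, so these ratios converge weakly to $1$ in $L^{1+\kappa}(P_g^n)$. In particular, after discarding finitely many $k$,
$$|P_{f_k}\{g>h_i\}-P_g\{g>h_i\}|\le1/j\qquad\text{for all }i\le j.$$
By Mazur's lemma, some probability measure $\nu_{g,n,j}$ on finitely many of the remaining $f_k$ satisfies (a). It belongs to $\cS_0$ and gives $G$ no mass.

To check (b), choose $i$ with $d(h_i,f_0)<\delta$ and take $j_0\ge\max(i,1/\delta)$. Let $j\ge j_0$ and $d(g,f_0)\ge4\delta$, and let $\psi$ be the indicator of $\{g>h_i\}$. Every atom $f$ of the decoy satisfies
$$P_f\psi-P_{f_0}\psi\ge d(g,h_i)-1/j-d(h_i,f_0)>\delta.$$
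So one cell carries the whole decoy, and Lemma~\ref{tree} applies.

If (i) fails, every set between $\cE$ and $\cC_p$ has the set of well-founded trees as its preimage under $T\mapsto\Pi_T$. No such set is analytic, and $\cE$ is complete coanalytic. If (v) fails, the same argument applies to every set between $\cC$ and $\cC_p$.
\end{proof}

It follows that in a model such as (c), the process of weakening sufficient conditions cannot end.

\begin{cor}
Let $\F$ be regular, and suppose that $\Os$ is not $\sigma$-compact. Every criterion sufficient for $\Pi\in\cC_p$ is violated by some discrete prior of full support whose posterior is almost surely exponentially consistent at every $f_0\in\F$. In particular there is no weakest sufficient criterion, and $\cS_\xi\ne\cE$ for every countable $\xi$.
\end{cor}

\begin{proof}
The trees $T$ for which $\Pi_T$ satisfies the criterion form an analytic set of well-founded trees. This set omits some well-founded tree, and the corresponding prior has the stated properties. Adjoining that prior gives a weaker sufficient criterion. Finally, each $\cS_\xi$ is a sufficient criterion by Theorem~\ref{levels}.
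\end{proof}

We end by showing that the obstruction is present within a standard family of priors. Let $\F$ be the set of all Lebesgue densities on $[0,1)$. For a partition $\mathcal B$ into $m\ge2$ intervals $B_1,\dots,B_m$ with rational endpoints, let $\Pi_{\mathcal B}$ be the law of
$$f=\sum_{i=1}^m\frac{p_i}{|B_i|}\,1_{B_i},\qquad(p_1,\dots,p_m)\sim{\rm Dirichlet}(1,\dots,1).$$
A random histogram prior is a mixture $\Pi_w=\sum_{\mathcal B}w_{\mathcal B}\Pi_{\mathcal B}$. Its only free ingredient is the probability vector $w\in\ell^1$.

\begin{thm}\label{hist}
The sets $\{w:\Pi_w\in\cE\}$, $\{w:\Pi_w\in\cC\}$ and $\{w:\Pi_w\in\cC_p\}$ are complete coanalytic. No criterion on $w$ is both necessary for $\Pi_w\in\cE$ and sufficient for consistency in probability at those densities of the Kullback-Leibler support that take values in $[1/2,2]$.
\end{thm}

\begin{proof}
We verify the assumptions of Lemma~\ref{tree} in case (I). Let $G=\{f:d(f,1)<1/20\}$. Let $Z$ consist of the step densities in $G$ with rational breakpoints and rational values in $[1/2,2]$. If $g\in Z$, $t>0$ is a small rational and $r_k$ are the Rademacher functions, the densities $(1-t)g+t(1+r_k/2)$ lie in $Z$. They are within $t$ of $g$ and at mutual distance $t/4$. This proves (I).

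By the volume argument, the histograms on a partition with $m$ bins are covered by $C^m$ balls of radius $\varepsilon$, where $C=1+1/\varepsilon$. So each $\Pi_{\mathcal B}$ belongs to $\cS_0$, and it has no atoms. Let $\Pi_0$ give weight $2^{1-m}$ to the partition into $m$ equal bins, $m\ge2$. Then $MC^M$ balls cover all but $2^{1-M}$ of its mass, so $\Pi_0\in\cS_0$. A density with values in $[1/2,2]$ is the $d$-limit of its averages over these partitions, and the Dirichlet laws have full support. By (\ref{kl}) for the densities with values in $[1/4,4]$, the Kullback-Leibler support of $\Pi_0$ contains $\overline Z$.

For $g\in Z$, let $\mathcal B$ be the partition into $m$ intervals of $P_g$-probability $1/m$. Its endpoints are rational. We let $m$ run through the multiples of an integer chosen so that $g$ is constant on each bin. Under $\nu=\Pi_{\mathcal B}$ we have $f=mp_ig$ on $B_i$. Write $p_i=e_i/\sum_le_l$ with independent standard exponential variables $e_i$. By the law of large numbers,
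$$d(f,g)=\tfrac12\sum_i|p_i-1/m|\longrightarrow\tfrac12E|e_1-1|=e^{-1}$$
in probability. Since $G$ has diameter at most $1/10$, we get $\nu(G)\to0$. For fixed $n$, the observations fall in distinct bins with $P_g^n$-probability tending to one, and on that event
$$\frac{m_n^\nu}{g^{\otimes n}}=\frac{m^n}{m(m+1)\cdots(m+n-1)}\longrightarrow1.$$
Thus (a) holds with $\nu_{g,n,j}=\nu$ when $m$ is large enough.

For (b), let $d(g,f_0)\ge4\delta$ and let $\psi$ be the indicator of $\{g>f_0\}$. Then $P_g\psi\ge P_{f_0}\psi+4\delta$. If $b_i$ is the average of $\psi$ on $B_i$, then $P_f\psi=\sum_ip_ib_i$ and $P_g\psi=m^{-1}\sum_ib_i$. Put $c_i=P_g\psi-b_i-\delta$, so that $|c_i|\le2$ and $\sum_ic_i=-m\delta$. With $t=\delta/8$,
\begin{align*}
\nu\{P_f\psi\le P_g\psi-\delta\}&=P\Big\{\sum_ic_ie_i\ge0\Big\}\le\prod_i(1-tc_i)^{-1}\\
&\le e^{-tm\delta+4t^2m}=e^{-m\delta^2/16}.
\end{align*}
If $N\ge C^m$, then $N$ balls carry all of $\nu$. If $N<C^m$, the half-space defined by $\psi$ leaves mass at most $N^{-a}$, where $a=\delta^2/(16\log C)$. This proves (b).

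The priors $\Pi_T$ of Lemma~\ref{tree} are now random histogram priors whose weight vectors depend continuously on $T$. They belong to $\cE$ when $T$ is well-founded. Otherwise they are inconsistent at a point of $\overline Z$, which takes values in $[1/2,2]$. The three sets in the theorem are coanalytic because $w\mapsto\Pi_w$ is continuous, and both assertions follow.
\end{proof}

\end{document}
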